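# From Few Stocks to Few Portfolios: A Local-to-Global Theorem for Bregman Matrix Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-divergence model of portfolio selection postulates a random symmetric matrix with cumulant function $\mathrm{Tr}\,\psi(\Theta)$. For a given $\psi$, such a matrix may exist only up to a certain size. We prove that if it exists in size $C_0k^6$, with $C_0$ an absolute constant, then in every size the restriction of $\exp\mathrm{Tr}\,\psi$ to any $k$-dimensional affine slice of its domain is the Laplace transform of a positive measure. The result holds for real symmetric and for Hermitian matrices. It gives a $k$-variable theorem of Bessis–Moussa–Villani type for every Pólya frequency function of order $C_0k^6$. A size at least linear in $k$ is necessary. The optimal exponent is left open.

## 1 Introduction

A risk premium is the price of a risk, so there had better be a risk behind it. Nock, Magdalou, Briys and Nielsen [10] generalized Markowitz' model by drawing a matrix of returns from an exponential family with cumulant function $\mathrm{Tr}\,\psi(\Theta)$. An investor with constant absolute risk aversion $a$ and allocation $A$ then pays the premium $a^{-1}D_\psi(\Theta-aA\|\Theta)$, a Bregman matrix divergence.

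The derivation takes the existence of the family for granted, and it can fail. For the dual bit entropy $\psi(x)=\log(1+e^x)$ of [10], the Laplace transform on traceless real symmetric $2\times2$ matrices would be $2+2\cosh\sqrt{s_1^2+s_2^2}$. This is impossible, because a marginal of a rotation invariant measure on the plane has no atom away from zero.

Existence gets harder as the number of stocks grows. For the logdet generator, it is governed by Gindikin's threshold, which is linear in the size [5]. For Hermitian matrices of size $N$, it amounts to the scalar law being a Pólya frequency function of order $N$ [4]. Requiring it in all sizes leaves only a Gaussian matrix plus a weighted sum of Gaussian rank-one factors [11, 12, 13].

An investor who trades $k$ portfolios, however, only needs a joint law for their $k$ wealths. We ask which generators provide one however many stocks there are.

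Partial answers are known. Stahl's proof of the Bessis–Moussa–Villani (BMV) conjecture [16] shows that $t\mapsto\mathrm{Tr}\,e^{\Theta+tA}$ is a Laplace transform, which settles $k=1$ for infinitely divisible scalar laws. Heinävaara's tracial joint spectral measure [6] represents a class of trace functions on the linear span of two matrices. For general $k$, the closest work concerns inverse powers of polynomials. Answering a question of Scott and Sokal [15], Wei [17] proved that inverse powers of complete hyperbolic polynomials are Laplace transforms beyond an exponent that depends only on the number of variables. This covers large multiples of the logdet generator.

Our first contribution is an answer for arbitrary generators, up to a polynomial change of parameter. **If the market exists for $C_0k^6$ stocks, then any $k$ portfolios on any number of stocks have a joint law.** Conversely, joint laws for any $k$ portfolios give a real market with about $\sqrt{2k}$ stocks. No infinite divisibility is assumed, and no power of the transform is taken.

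Our second contribution is the description of generators that makes this possible. Each finite end of the domain carries an exact Gaussian rank-one factor. Once these factors are dealt with, an integrality argument forces what remains to be nearly Gaussian at every parameter. The Bregman matrix divergence then carries the scalar estimates to matrices with no dependence on their size.

Section 2 gives the definitions and Sect. 3 states the theorem. Section 4 analyzes generators, Sect. 5 passes to matrices, and Sect. 6 completes the proof. The last two sections discuss sharpness and conclude.

## 2 Bregman Matrix Divergences and Admissible Generators

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $\gamma=1/2$ or $\gamma=1$ respectively. We let $\mathbb H_d$ denote the self-adjoint $d\times d$ matrices, and $\mathbb H_d(\mathbb I)$ those with spectrum in an interval $\mathbb I$. Scalars are identified with multiples of the identity. The letters $C,c$ denote positive absolute constants that may change from line to line.

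A *Laplace transform* is a function $s\mapsto\int e^{s\cdot y}\mu(dy)$ with $\mu$ a positive measure. We use two standard facts about functions $\Phi$ on an open convex set.

- **(L1)** A continuous $\Phi$ is a Laplace transform iff the kernel $\Phi((s+s')/2)$ is positive semidefinite [3]. The class is therefore closed under products and affine substitutions. It is also closed under mixtures and pointwise limits whose result is finite and continuous.
- **(L2)** A real analytic $\Phi$ that is a Laplace transform on a nonempty open subset is one on the whole set. This is Landau's theorem on the abscissa of convergence, applied along segments.

Throughout, $F=e^\psi$ is the Laplace transform of a nonzero measure on $\mathbb R$. The interior $\mathbb I=(\alpha,\beta)$ of its convergence set is assumed nonempty, and $F$ is holomorphic on $\mathbb I+i\mathbb R$. We have $\exp\mathrm{Tr}\,\psi(\Theta)=\det F(\Theta)$, and we write

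$$D_\psi(\Theta\|\Theta_0)=\mathrm{Tr}\big(\psi(\Theta)-\psi(\Theta_0)-\psi'(\Theta_0)(\Theta-\Theta_0)\big).$$

We call $F$ **$N$-admissible** over $\mathbb F$ if $\det F$ is a Laplace transform on $\mathbb H_N(\mathbb I)$. This says that the exponential family of [10] exists with $N$ stocks, with no restriction on its base measure.

Admissibility passes to smaller sizes and to products, and it is preserved by translating or reflecting the variable. The functions $e^{\varepsilon\theta^2}$, $(\beta-\theta)^{-\gamma}$ and $(\theta-\alpha)^{-\gamma}$ are admissible in every size. For the last two, note that if $g\in\mathbb F^d$ has density proportional to $e^{-|g|^2}$, then

$$\mathrm E\,e^{g^*Zg}=\det(1-Z)^{-\gamma}\qquad(Z\prec1).\tag{1}$$

Real symmetric matrices are Hermitian. Hermitian matrices embed into real symmetric ones of twice the size, with each eigenvalue doubled. Hence

$$F\text{ is }2n\text{-admissible over }\mathbb F\ \Longrightarrow\ F^2\text{ is }n\text{-admissible over }\mathbb C.\tag{2}$$

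An $n$-admissible function is *smoothed* if it is $e^{\varepsilon\theta^2}$ times another one, with $\varepsilon>0$. Its matrix measure then has a positive continuous density. Its scalar measure has a positive density $f$, and $e^{\theta x}f(x)$ is a Schwartz function for each $\theta\in\mathbb I$.

Finally, a density $f$ is a *Pólya frequency function of order $n$*, or $\mathrm{PF}_n$, if $\det[f(x_i-y_j)]\ge0$ for all increasing tuples of length at most $n$. The next Lemma is essentially known [4, 11]. We write $\partial=d/dx$.

**Lemma 1.** *Let $\mathbb F=\mathbb C$.*

*(i) Let $F$ be smoothed and $(n+1)$-admissible, with scalar density $f$. If $Q\neq0$ is a real polynomial of degree $j\le n$, then $Q(\partial)f$ has at most $j$ real zeros, counted with multiplicity.*

*(ii) For $n\ge2$, $F$ is $n$-admissible iff its measure is a point mass or has a $\mathrm{PF}_n$ density.*

*Proof.* Let $F$ be smoothed and admissible in size $l$. Its matrix density is unitarily invariant, by uniqueness of Laplace transforms. Let $\rho(x)>0$ be its value at $\mathrm{diag}(x)$. With $\Delta$ the Vandermonde determinant, the Weyl and Harish-Chandra–Itzykson–Zuber formulas give

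$$\Delta(\theta)\prod_iF(\theta_i)=c_l\int e^{\theta\cdot x}\Delta(x)\rho(x)\,dx,\qquad c_l>0.$$

Inverting the transform yields

$$\det\big[(-\partial)^{j-1}f(x_i)\big]_{i,j\le l}=c_l\,\Delta(x)\rho(x).\tag{3}$$

Dividing by $\Delta(x)$ shows that all confluent versions of this determinant are nonzero, which is (i).

The fully confluent case is $\det[\partial^{i-1}(-\partial)^{j-1}f]_{i,j\le l}>0$. When this holds for all $l\le n$, the Wronskian criterion [8, Chap. 2] shows that $f$ is $\mathrm{PF}_n$. Now remove the smoothing. The densities are log-concave, so either their limit is a point mass or a subsequence converges pointwise to a density of the limit. This proves one half of (ii).

Conversely, Gaussian convolution preserves $\mathrm{PF}_n$. After it, letting the $y_j$ coalesce shows that (3) with $l=n$ defines a nonnegative $\rho$. Reading the computation backwards and using (L1) gives admissibility. A point mass is admissible in every size. □

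## 3 Mean-Divergence Markets: From Few Stocks to Few Portfolios

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, and let $F$ be $N$-admissible over $\mathbb F$ for some $N\ge C_0k^6$. Then for every $d$, every $\Theta\in\mathbb H_d(\mathbb I)$ and all $A_1,\dots,A_k\in\mathbb H_d$, the function*

$$s\longmapsto\det F(\Theta+s_1A_1+\dots+s_kA_k)$$

*is a Laplace transform on the set of $s\in\mathbb R^k$ for which the argument lies in $\mathbb H_d(\mathbb I)$.*

Dividing by $\det F(\Theta)$ gives the Laplace transform of a random vector $\omega$ of wealths. For $A=\sum_is_iA_i$ and $a>0$ with $\Theta-aA\in\mathbb H_d(\mathbb I)$, we get

$$\mathrm E[s\cdot\omega]+\frac1a\log\mathrm E\,e^{-a\,s\cdot\omega}=\frac1aD_\psi(\Theta-aA\|\Theta).$$

The formula of [10] is thus a true risk premium for all these combinations at once, even when no $d\times d$ matrix of returns exists. The theorem also controls the shape of each wealth law.

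**Corollary 1.** *Let $r\ge2$, and let $F$ be the Laplace transform of a $\mathrm{PF}_N$ function with $N\ge C_0r^{12}$. For Hermitian $\Theta\in\mathbb H_d(\mathbb I)$ and $A\in\mathbb H_d$ of any size, $\tilde F(t)=\det F(\Theta+tA)$ is the Laplace transform of a point mass or of a $\mathrm{PF}_r$ function. In particular, the wealth law is log-concave.*

*Proof.* By Lemma 1(ii), Theorem 1 applies over $\mathbb C$ with $k\le r^2$. For Hermitian $Y$ of size $r$ near zero,

$$\det\tilde F(Y)=\det F(\Theta\otimes1+A\otimes Y).$$

Theorem 1 and (L2) show that $\tilde F$ is $r$-admissible. Apply Lemma 1(ii) again. □

The next three sections prove Theorem 1.

## 4 The Structure of Admissible Generators

We first show that a finite end of $\mathbb I$ conceals a Gaussian factor. Removing the nearest pole is a classical step for totally positive sequences [1]. The argument below works on matrices over both fields.

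**Lemma 2.** *Let $F$ be $N$-admissible over $\mathbb F$, with $N\ge4$. If $\beta<\infty$, then $(\beta-\theta)^\gamma F(\theta)$ is $(N-1)$-admissible. If $\alpha>-\infty$, so is $(\theta-\alpha)^\gamma F(\theta)$.*

*Proof.* By reflection we treat only $\beta$. Normalize so that $0\in\mathbb I$ and $F(0)=1$.

By (2) and Lemma 1, a smoothing of $F^2$ has a positive log-concave density $f$. Its logarithmic derivative decreases to $-\beta$, so $e^{\beta x}f(x)$ is nondecreasing. Hence $F(\theta)\to\infty$ as $\theta\uparrow\beta$.

Write the random matrix with transform $\det F$ as

$$W=\begin{pmatrix}W'&b\\b^*&w\end{pmatrix},\qquad w\in\mathbb R,$$

and let $\mathrm E_\theta$ denote expectation after tilting by $e^{\theta w}/F(\theta)$. The law of $W'$ does not depend on $\theta$, while $w\to\infty$ in probability as $\theta\uparrow\beta$. Put $g=b/\sqrt w$, or $g=0$ if $w\le0$, and put $S=W'-gg^*$.

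The law of $W$ is invariant under conjugation. For $\xi\in\mathbb F^{N-1}$, write $\langle\xi,b\rangle=\mathrm{Re}\,\xi^*b$. The rotations generated by $\xi e_N^*-e_N\xi^*$ have velocity

$$\dot W'=\xi b^*+b\xi^*,\qquad\dot b=(w-W')\xi,\qquad\dot w=-2\langle\xi,b\rangle.$$

We have $\mathrm E\dot H=0$ for every smooth $H$ such that $H$ and $\dot H$ are integrable. Fix a smooth nondecreasing $\chi$ that vanishes for $w\le4/\beta$ and equals $1$ for large $w$. Let $\theta\ge\beta/2$.

First take $H=e^{\theta w}\chi(w)\langle\xi,b\rangle/w$. Since $\chi'\ge0$, and $\theta-1/w\ge\beta/4$ on the support of $\chi$, we get

$$\frac\beta2\,\mathrm E_\theta\big[\chi\,\langle\xi,g\rangle^2\big]\le|\xi|^2+\frac\beta4\,\mathrm E|\xi^*W'\xi|.$$

So the laws of $(g,S)$ are tight as $\theta\uparrow\beta$.

Next take $H=e^{\theta w}\chi(w)w^{-1/2}h(g,S)$, with $h$ smooth and compactly supported. On the support of $H$,

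$$\dot g=\sqrt w\,\xi+O(w^{-1/2}),\qquad\dot S=O(w^{-1/2}),\qquad\dot w=-2\sqrt w\,\langle\xi,g\rangle.$$

Any limit law $\pi$ of $(g,S)$ therefore satisfies

$$\int\big(\langle\xi,\nabla_gh\rangle-2\beta\langle\xi,g\rangle h\big)\,d\pi=0.$$

This says that $e^{\beta|g|^2}\pi$ is invariant under translations of $g$. Under $\pi$, the vector $g$ is thus independent of $S$, with density proportional to $e^{-\beta|g|^2}$. As $W'=S+gg^*$, (1) gives

$$\det F(\Theta')=\det(1-\Theta'/\beta)^{-\gamma}\int e^{\mathrm{Tr}\,\Theta'S}\,d\pi.$$

We conclude with (L2). □

For an integer $M\ge1$, put $\ell=\sqrt{M/\psi''}$. We call $F$ **$M$-regular** if the following hold for all $\theta\in\mathbb I$ and $y\in\mathbb R$.

- **(R1)** The function $\ell$ is bounded and $1$-Lipschitz, and $\ell(\theta)\le\mathrm{dist}(\theta,\partial\mathbb I)$.
- **(R2)** $F(\theta+iy)\ne0$ whenever $|y|\le\ell(\theta)/4$.
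- **(R3)** $|F(\theta+iy)|\le F(\theta)\Big(\dfrac{40\,q\,\ell(\theta)}{\sqrt M\,|y|}\Big)^q$ for all integers $1\le q\le\sqrt M/32$.

The next Lemma says that closeness to an end of $\mathbb I$ is the only obstacle to regularity.

**Lemma 3.** *Let $m=2M$ and $n=32(m+1)^2$. Suppose that $P=F^2$ is smoothed and $(n+1)$-admissible over $\mathbb C$, and that*

$$2\psi''(\theta)\ge(m+1)/\mathrm{dist}(\theta,\partial\mathbb I)^2\qquad(\theta\in\mathbb I).\tag{4}$$

*Then $F$ is $M$-regular.*

*Proof.* Put $K=\log P$ and $u=(K'')^{-1/2}$, so that $\ell=\sqrt m\,u$. Smoothing makes $u$ bounded, and (4) gives $\ell<\mathrm{dist}(\cdot,\partial\mathbb I)$. Let

$$P_\theta(z)=P(\theta+zu(\theta))\,e^{-zu(\theta)K'(\theta)}/P(\theta).$$

This is the transform of a density $f$ with mean $0$, variance $1$ and higher cumulants $\kappa_3,\kappa_4,\dots$ Lemma 1(i) applies to $f$.

**Step 1: real roots.** We follow Schoenberg [13]. For $j\le n$, let $p_j=P_\theta(\partial)^{-1}x^j$. Then $\int p_j(x+y)f(x)\,dx=y^j$, so $\int p_j\,Q(\partial)f=0$ whenever $\deg Q<j$.

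Suppose that $p_j$ has only $i<j$ sign changes. Choose $Q\neq0$ of degree at most $i$ such that $Q(\partial)f$ vanishes at these points. By Lemma 1(i), they are its only zeros and they are simple. Then $p_j\,Q(\partial)f$ has constant sign, a contradiction. So $p_j$ has $j$ real roots.

**Step 2: proof of (R1).** We have

$$p_n=x^n-\tbinom n2x^{n-2}-\tbinom n3\kappa_3x^{n-3}+\tbinom n4(3-\kappa_4)x^{n-4}+\cdots.$$

Let $y_1,\dots,y_n$ be its roots divided by $\sqrt{n(n-1)}$. Newton's identities give

$$\sum y_i^2=1,\qquad\tau:=\sum y_i^3=\frac{n-2}{\sqrt{n(n-1)}}\,\frac{\kappa_3}2,\qquad\sum y_i^4=\frac{2n-3+(n-2)(n-3)\kappa_4/6}{n(n-1)}.$$

Also $u'=-\kappa_3/2$ and $uu''=3(\kappa_3^2/4-\kappa_4/6)$. Define

$$\lambda=\frac{\sqrt{n(n-1)}}{(n-2)\sqrt{m+1/2}},\qquad\text{so that}\quad(m+\tfrac12)^{-1/2}\le\lambda\le m^{-1/2}.$$

We claim that $|u'(\theta)|=\lambda$ implies $u''(\theta)<0$. Otherwise $\tau^{-2}=m+\frac12$ and $\sum y_i^4\le2/n+\tau^2$. The real numbers $z_i=y_i/\tau$ then satisfy

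$$\sum(3z_i^2-2z_i^3)=m+\tfrac12,\qquad\sum z_i^2(1-z_i)^2\le\frac{2(m+1/2)^2}n<\frac1{16}.$$

But $3z^2-2z^3$ is within $8z^2(1-z)^2$ of $0$ when $z\le1/2$, and of $1$ when $z\ge1/2$. So $m+\frac12$ would be at distance less than $\frac12$ from an integer. This proves the claim.

If $u'(\theta)<-\lambda$, the claim keeps $u'<-\lambda$ on $[\theta,\beta)$. Positivity of $u$ then gives $\beta-\theta\le u(\theta)/\lambda$, contradicting (4). The case $u'(\theta)>\lambda$ is symmetric. Hence $|u'|\le m^{-1/2}$, and (R1) holds.

**Step 3: proof of (R2).** Let $R=\sqrt m/2$. By (R1), $(\log P_\theta)''\le4$ on $[-R,R]$. So $|P_\theta(z)|\le e^{m/2}$ for $|z|\le R$.

The $j$-th Taylor coefficient of $1/P_\theta$ is $p_j(0)/j!$. For $1\le j\le n$, the roots of $p_j$ are real and their squares sum to $j(j-1)$. By the arithmetic-geometric mean inequality, the coefficient has modulus at most $j^{j/2}/j!\le(e^2/j)^{j/2}$. The Taylor polynomial $T$ of degree $n$ therefore satisfies, for $|z|\le R$,

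$$|T(z)|\le1+\sum_{j\ge1}2^{-j}(4e^2R^2/j)^{j/2}\le2e^{2eR^2}.$$

The function $TP_\theta-1$ vanishes to order $n+1$ at $0$ and is bounded by $3e^{2m}$ on this disc. By the Schwarz lemma, its modulus is at most $3e^{2m}2^{-n}<1$ for $|z|\le R/2$. So $P_\theta$ has no zero there, which gives (R2).

**Step 4: proof of (R3).** Replacing $P$ by $P_\theta$, we may assume that $K(0)=K'(0)=0$ and $K''(0)=1$. Put $j=2q$ and $h=j+2$, so that $h\le\sqrt m/8$. For $t\in\mathbb I$, let $f_t=e^{tx}f/P(t)$.

The function $f_t^{(j)}$ is orthogonal to all polynomials of degree less than $j$, so it changes sign at least $j$ times. By Lemma 1(i), it has exactly $j$ zeros $x_1(t)<\dots<x_j(t)$. They are simple, hence continuous in $t$.

We locate them by an argument that for $j=1$ gives the mean–mode inequality of [7]. Measure $x$ from the mean $K'(t)$, and let $e_1,e_2$ be the elementary symmetric functions of the zeros. Integration by parts shows that

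$$\frac{(-1)^j}{j!}\,f_t^{(j)}(x)\prod_i(x-x_i)$$

is a probability density, with mean $-e_1$ and second moment $\binom{j+2}2K''(t)+e_2$. Its variance is nonnegative, and $e_1^2-e_2\ge\frac12\sum x_i^2$. In the original coordinate this gives

$$|x_i(t)-K'(t)|\le h/u(t).$$

Put $t^-=t-2hu(t)$, which lies in $\mathbb I$. The Lipschitz bound on $u$ gives

$$K'(t)-K'(t^-)\ge\frac{2h}{u(t)(1+2h/\sqrt m)}\ge\frac h{u(t)},\qquad\text{so}\quad x_i(t)\ge K'(t^-).\tag{5}$$

Since $u(t)\le1+|t|/\sqrt m$, we have $t^-\ge t/2$ whenever $t\ge8h$. Moreover $K'(t^-)\to\infty$ as $t\uparrow\beta$. This follows from (4) if $\beta$ is finite, and from smoothing otherwise. The symmetric statements hold at $\alpha$.

Each curve $x_i(t)$ thus takes every real value. For fixed $x$, the polynomial $t\mapsto(\partial+t)^jf(x)$ consequently has $j$ distinct roots in $\mathbb I$. Its leading coefficient is $f(x)$. If $\varrho(x)$ is the largest modulus of its roots, then

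$$|f^{(j)}(x)|\le f(x)\,\varrho(x)^j.$$

By (5), a root at least $t\ge8h$ forces $x\ge K'(t/2)$. For $v\ge4h$ in $\mathbb I$, we have $v^2K''(v)\ge(1/v+1/\sqrt m)^{-2}\ge2j$. Chernoff's bound under the density $f$ gives

$$\Pr\{x\ge K'(t/2)\}\le\exp\Big(-\int_0^{t/2}vK''(v)\,dv\Big)\le(8h/t)^{2j}.$$

Adding the negative side, $\Pr\{\varrho\ge t\}\le2(8h/t)^{2j}$ for $t\ge8h$. Hence $\int|f^{(j)}|\le\mathrm E\varrho^j\le3(8h)^j$, and

$$|P(iy)|\le3(32q/|y|)^{2q}.$$

Taking square roots and undoing the normalization gives (R3). □

## 5 From Scalar Generators to Matrices

In this section $F$ is $M$-regular and matrices are Hermitian, which includes the real case. Put $\phi=\psi/M$. Let $L(x,y)$ be the divided difference of $\phi'$, that is, the average of $\ell^{-2}$ between $x$ and $y$. In an eigenbasis of $\Theta\in\mathbb H_d(\mathbb I)$, the Hessian of $\mathrm{Tr}\,\phi$ defines the norm

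$$\|X\|_\Theta^2=\sum_{i,j}L(\theta_i,\theta_j)|X_{ij}|^2.$$

Part (ii) of the next Lemma says that $\mathrm{Tr}\,\phi$ is self-concordant in the sense of [9], and part (iii) is an estimate of the kind standard there. To the best of our recollection, such a transfer from $\phi$ to $\mathrm{Tr}\,\phi$ was obtained up to a constant by Peña. We claim no novelty for it and include a short proof.

**Lemma 4.** *(i) If $w\ge\ell$ is convex on $\mathbb I$, then $\|w(\Theta)^{-1/2}Xw(\Theta)^{-1/2}\|_{\rm op}\le\|X\|_\Theta$. In particular, $\Theta+X\in\mathbb H_d(\mathbb I)$ if $\|X\|_\Theta<1$.*

*(ii) We have $\big|\frac d{dt}\|X\|_{\Theta+tY}\big|\le\|X\|_{\Theta+tY}\|Y\|_{\Theta+tY}$.*

*(iii) If $D=D_\phi(\Theta\|\Theta_0)$ and $r=\|\Theta-\Theta_0\|_{\Theta_0}$, then*

$$r\le2D+\sqrt{2D},\qquad\|X\|_\Theta\le e^{D+r}\|X\|_{\Theta_0}.$$

*Proof.* (i) Between $x$ and $y$, the function $\ell$ lies below the chord of $w$. So $L(x,y)\ge1/(w(x)w(y))$, which bounds even the Frobenius norm. For the second assertion, take $w=\beta-\theta$ and $w=\theta-\alpha$ at finite ends.

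(ii) Let $x\le y\le z$, and put $L_0=L(x,y)$, $L_1=L(y,z)$ and $l=\ell(y)$. The Lipschitz property gives

$$|1/L_0-l^2|\le l(y-x),\qquad|1/L_1-l^2|\le l(z-y).$$

Two bounds follow:

$$|L_1-L_0|\le l(z-x)L_0L_1,\qquad|L_1-L_0|\le\frac{(y-x)L_0+(z-y)L_1}l=\frac{(z-x)L(x,z)}l.$$

Multiplying them, the second divided difference of $\phi'$ satisfies

$$\phi'[x,y,z]^2\le L(x,y)L(y,z)L(x,z).$$

The derivative of $\|X\|^2_{\Theta+tY}$ at $t=0$ is $2\sum_{i,j,l}\phi'[\theta_i,\theta_j,\theta_l]Y_{ij}X_{jl}X_{li}$. By the Cauchy–Schwarz inequality, its modulus is at most $2\|Y\|_\Theta\|X\|_\Theta^2$.

(iii) Let $Y=\Theta-\Theta_0\neq0$ and $g(t)=D_\phi(\Theta_0+tY\|\Theta_0)$. By (ii), $v=(g'')^{-1/2}$ is $1$-Lipschitz, and $v(0)=1/r$. So $D\ge r-\log(1+r)\ge r^2/(2+2r)$, which gives the first bound. Next,

$$g'(t)\ge\int_0^t\frac{ds}{(v(t)+s)^2}=\frac1{v(t)}-\frac1{v(t)+t}\ge\frac1{v(t)}-r.$$

Hence $\int_0^1\|Y\|_{\Theta_0+tY}\,dt\le D+r$. Integrating (ii) gives the second bound. □

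We now move to complex arguments.

**Lemma 5.** *Let $\Theta\in\mathbb H_d(\mathbb I)$ and $X\in\mathbb H_d$.*

*(i) For complex $z$ with $|z|\,\|X\|_\Theta\le1/10$,*

$$\frac{\det F(\Theta+zX)}{\det F(\Theta)}=\exp\Big(z\,\mathrm{Tr}\,\psi'(\Theta)X+\frac M2z^2\|X\|_\Theta^2+E\Big),\qquad|E|\le CM|z|^3\|X\|_\Theta^3.$$

*(ii) For every integer $q\ge1$ with $M\ge Cq^2$,*

$$\frac{|\det F(\Theta+iX)|}{\det F(\Theta)}\le\min\Big\{1,\Big(\frac{Cq}{\sqrt M\,\|X\|_\Theta}\Big)^q\Big\}.$$

*Proof.* Choose an orthonormal basis in which $\Theta+iX$ is triangular. Let $\Theta_0=\mathrm{diag}(x_j)$ and $X_0=\mathrm{diag}(y_j)$ be the diagonal parts of $\Theta$ and $X$ in this basis. Then

$$\frac{|\det F(\Theta+iX)|}{\det F(\Theta)}=e^{-D_\psi(\Theta\|\Theta_0)}\prod_j\frac{|F(x_j+iy_j)|}{F(x_j)}\le1.\tag{6}$$

(i) Normalize $\|X\|_\Theta=1$, and let $|z|\le1/5$. By Lemma 4(i), every eigenvalue $\zeta=x+iy$ of $\Theta+zX$ has $x\in\mathbb I$.

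Suppose that $|y|\ge\ell(x)/4$. The convex function $w(\theta)=\ell(x)+|\theta-x|$ dominates $\ell$, and $|\theta-\zeta|>w(\theta)/5$. By Lemma 4(i), the matrix

$$w(\Theta)^{-1/2}(\Theta-\zeta+zX)w(\Theta)^{-1/2}$$

is then invertible, a contradiction. So (R2) gives $\det F(\Theta+zX)\ne0$ on this disc.

Let $H(z)$ be its logarithm minus the first-order Taylor polynomial. By (6) and Lemma 4(ii), $\mathrm{Re}\,H(z)\le H(\mathrm{Re}\,z)\le M$. The Borel–Carathéodory inequality bounds the $j$-th Taylor coefficient of $H$ by $2M5^j$. Summing over $j\ge3$ gives (i).

(ii) Put $\eta=60q/\sqrt M$. It is smaller than any prescribed constant if $C$ is large enough. With $t=|y|/\ell(x)$, we have

$$|F(x+iy)|/F(x)\le(1+t^2/\eta^2)^{-q/2}.$$

For $t\ge\eta$ this follows from (R3). For $t\le\eta$ it follows from part (i) with $d=1$, which gives the bound $e^{-Mt^2/4}$. With $D$ and $r$ as in Lemma 4(iii), the ratio (6) is therefore at most

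$$e^{-MD}B^{-q},\qquad B=\big(1+\|X_0\|_{\Theta_0}^2/\eta^2\big)^{1/2}.\tag{7}$$

Triangularity gives $|X_{ij}|=|\Theta_{ij}|$ for $i\ne j$, so $\|X-X_0\|_{\Theta_0}=r$. Lemma 4(iii) yields

$$\|X\|_\Theta\le\eta\,e^{D+r}(1+r/\eta)B.$$

The same Lemma and $\eta\le1$ give $r\le1+3D$ and $r/\eta\le1+3D/\eta^2$. Hence

$$\|X\|_\Theta\le6\eta\,e^{6D/\eta^2}B\le6\eta\,e^{MD/q}B.$$

So (7) is at most $(6\eta/\|X\|_\Theta)^q$, as claimed. □

## 6 Proof of Theorem 1

By (L1), we may assume that the $A_i$ are linearly independent. Write $\Theta_s=\Theta+\sum_is_iA_i$. Put $M=\lceil C_1k^3\rceil$, where the large absolute constant $C_1$ is fixed at the end, and put $J=2M+1$. Choose $C_0$ so that $N\ge300M^2$.

**Step 1: reduction to a regular generator.** Apply Lemma 2 repeatedly at the right end. Stop after $J$ steps, or earlier if that end becomes infinite. This removes factors $(\beta_j-\theta)^{-\gamma}$ with $\beta=\beta_1\le\beta_2\le\cdots$. Set $\beta'=\beta_J$ if $J$ steps were made, and $\beta'=\infty$ otherwise. Do the same at the left end to define $\alpha'$.

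The remaining factor $G$ is $(N-2J)$-admissible, and its interval contains $\mathbb I'=(\alpha',\beta')\supseteq\mathbb I$. For $\varepsilon>0$, define

$$F^\sharp(\theta)=e^{\varepsilon\theta^2}(\beta'-\theta)^{-\gamma J}(\theta-\alpha')^{-\gamma J}G(\theta).$$

Here and below, terms belonging to an infinite end are omitted. Since $2\gamma J\ge2M+1$, the function $F^\sharp$ satisfies (4) on $\mathbb I'$. Also $N-2J\ge64(2M+1)^2+2$. By (2) and Lemma 3, $F^\sharp$ is $M$-regular.

We have moved the singularities $\beta_j$ to the common point $\beta'$. By (1), this is undone by a positive mixture:

$$\det(\beta_j-\Theta_s)^{-\gamma}=\det(\beta'-\Theta_s)^{-\gamma}\;\mathrm E\exp\big((\beta'-\beta_j)\,g^*(\beta'-\Theta_s)^{-1}g\big).$$

The same holds at the left end. At an end where the removal stopped early, the removed factors are Laplace transforms in every size and can be multiplied back.

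By (L1), letting $\varepsilon\downarrow0$ last, it is enough to prove the following. For all $\Omega_\pm\succeq0$, the function

$$\Phi(s)=\det F^\sharp(\Theta_s)\,e^{\Lambda(\Theta_s)},\qquad\Lambda(Z)=\mathrm{Tr}\,\Omega_+(\beta'-Z)^{-1}+\mathrm{Tr}\,\Omega_-(Z-\alpha')^{-1},$$

is a Laplace transform on $\mathbb U=\{s:\Theta_s\in\mathbb H_d(\mathbb I')\}$. From now on, the norms of Sect. 5 refer to $F^\sharp$.

**Step 2: estimates along a ray.** Fix $s\in\mathbb U$ and a direction $v$ with $v^\top\nabla^2\log\Phi(s)\,v=1$. Put $X=\sum_iv_iA_i$, $\xi=\|X\|_{\Theta_s}>0$, and

$$\varphi(r)=\frac{\Phi(s+irv)}{\Phi(s)}\,e^{-ir\,v\cdot\nabla\log\Phi(s)}.$$

Diagonalizing $(\beta'-\Theta_s)^{-1/2}X(\beta'-\Theta_s)^{-1/2}$ and its analogue at $\alpha'$ gives

$$\Lambda(\Theta_s+zX)=\sum_j\frac{w_j}{1-z\xi_j},\qquad w_j\ge0,\quad|\xi_j|\le\xi.$$

The last bound is Lemma 4(i). The normalization of $v$ reads $M\xi^2+2\sum_jw_j\xi_j^2=1$, so $\xi\le M^{-1/2}$. Expanding $\Lambda$ and using Lemma 5(i), we get

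$$\varphi(r)=e^{-r^2/2+E(r)},\qquad|E(r)|\le Cr^3/\sqrt M\qquad(0\le r\le\sqrt M/10).\tag{8}$$

With $q=3k$, we also claim that

$$|\varphi(r)|\le(Cq/r)^q\qquad(r>0).\tag{9}$$

The factor of $\varphi$ that comes from $\Lambda$ has modulus

$$\exp\Big(-\sum_j\frac{w_jr^2\xi_j^2}{1+r^2\xi_j^2}\Big)\le1.$$

If $M\xi^2\ge1/2$, then (9) follows from Lemma 5(ii). Otherwise $\sum_jw_j\xi_j^2\ge1/4$, and there are two cases.

- If $r\xi\le1$, the factor is at most $e^{-r^2/8}\le(Cq/r)^q$.
- If $r\xi>1$, put $\nu=1/(\sqrt M\xi)\ge1$. The factor is at most $e^{-M\nu^2/8}$, and Lemma 5(ii) contributes $(Cq\nu/r)^q$. Since $\nu^qe^{-M\nu^2/8}\le1$ when $M\ge8q$, (9) holds again.

**Step 3: the radial integral is positive.** Let $Z_k=\int_0^\infty r^{k-1}e^{-r^2/2}\,dr$, which is at least $1$. Choose $c\le1/10$ so that (8) gives $|E(r)|\le r^2/4$ for $r\le R=c\sqrt M$. For large $C_1$, we have $R\ge6\sqrt k$.

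On $[0,6\sqrt k]$, (8) gives $|E|\le CC_1^{-1/2}$. Beyond $6\sqrt k$, (8) and (9) give

$$|\varphi(r)-e^{-r^2/2}|\le2e^{-r^2/4}+\mathbf 1_{r\ge R}\,(Ck/r)^{3k}.$$

Consequently

$$\int_0^\infty r^{k-1}|\varphi(r)-e^{-r^2/2}|\,dr\le CC_1^{-1/2}Z_k+2^{k+1}e^{-9k/2}Z_k+(C/C_1)^k.$$

The middle term is below $Z_k/20$. We fix $C_1$ large enough for the preceding requirements and for the right-hand side to be less than $Z_k$. Then, for all $s$ and $v$,

$$\mathrm{Re}\int_0^\infty r^{k-1}\varphi(r)\,dr>0.\tag{10}$$

**Step 4: inversion at the saddle point.** This last step is the classical saddle point method. Barvinok and Rudelson [2] use a similar integration along rays to show that a determinantal Fourier integral does not vanish.

The function $\Phi$ is holomorphic on $\mathbb U+i\mathbb R^k$. By (9), it decays like $|t|^{-3k}$ at $s+it$, locally uniformly in $s$. By Cauchy's theorem,

$$\rho(y)=(2\pi)^{-k}\int_{\mathbb R^k}\Phi(s+it)\,e^{-y\cdot(s+it)}\,dt$$

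does not depend on $s\in\mathbb U$. It is real, by conjugate symmetry.

Fix $y\in\mathbb R^k$. The strictly convex function $\log\Phi(s)-y\cdot s$ tends to infinity at $\partial\mathbb U$ and at infinity. Indeed, $\Lambda\ge0$, and $\log F^\sharp$ is strongly convex and blows up at the finite ends of $\mathbb I'$.

Take $s$ to be its minimizer, so that $y=\nabla\log\Phi(s)$. In polar coordinates for the Hessian at $s$, the value $\rho(y)$ is a positive multiple of the average of (10) over directions. Hence $\rho(y)>0$.

For every $s\in\mathbb U$, the function $e^{s\cdot y}\rho(y)$ is thus the nonnegative Fourier transform of a continuous integrable function. It is therefore integrable, and Fourier inversion gives $\Phi(s)=\int e^{s\cdot y}\rho(y)\,dy$. □

## 7 Discussion

We first compare the two hierarchies, over $\mathbb R$. Let $d(F)$ be the supremum of the sizes in which $F$ is admissible. Let $k(F)$ be the supremum of the $k\ge0$ for which the conclusion of Theorem 1 holds. If $d(F)$ is infinite, so is $k(F)$. Otherwise, Theorem 1 and the choice of a basis of $\mathbb H_{d(F)+1}$ for the $A_i$ give

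$$\Big\lfloor\big(d(F)/C_0\big)^{1/6}\Big\rfloor\le k(F)<\binom{d(F)+2}2.$$

So the number of stocks a generator supports and the number of portfolios it supports determine each other up to polynomials. The upper bound might suggest that about $\sqrt k$ stocks are enough for $k$ portfolios. This is false for general generators.

**Theorem 2.** *For every $N\ge3$, there is an $F$ that is $N$-admissible over both fields and for which the conclusion of Theorem 1 fails whenever $k\ge2\pi N+2$.*

*Proof.* Let $f(x)=\cos^{N-2}x$ on $(-\pi/2,\pi/2)$, and $f=0$ elsewhere. Schoenberg [14] proved that $f$ is $\mathrm{PF}_N$. By Lemma 1(ii), its transform $F$ is $N$-admissible over both fields. It is even, and $F(iN)=0$.

Take $d=k+1$, $\Theta=0$ and $A_i=e_0e_i^\top+e_ie_0^\top$, where $e_0,\dots,e_k$ is the standard basis. Then

$$\det F(\Theta_s)=F(0)^{k-1}F(|s|)^2.$$

A measure with this Laplace transform would be rotation invariant and supported in the ball of radius $\pi$. Its Fourier transform at radius $N$ would be a positive mixture of the values $x^{1-k/2}J_{k/2-1}(x)$ for $0\le x\le\pi N$. The first positive zero of the Bessel function $J_\nu$ exceeds $\nu$, so these values are all positive when $k/2-1\ge\pi N$. This contradicts $F(iN)=0$. □

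The same example shows the reach of Theorem 1. This law is not infinitely divisible, and $\det F$ is not an inverse power of a polynomial. It still supports about $N^{1/6}$ portfolios, up to a constant factor, on any number of stocks. For the logdet generator alone, we claim no improvement over [17].

## 8 Conclusion

The existence of a joint law for $k$ portfolios is a condition on matrices of all sizes. We have shown that, for every generator, it follows from the existence of the market in the single size $C_0k^6$. The mean-divergence premia of [10] are then true risk premia on any $k$ portfolios, including at sizes where the matrix of returns does not exist.

Two questions remain open. The smallest sufficient size lies between $ck$ and $C_0k^6$, and we do not know its order of growth. Corollary 1 also loses a polynomial factor in the order of total positivity. We do not know whether $\mathrm{PF}_r$ scalar laws always give $\mathrm{PF}_r$ wealth laws, even for $r=2$.
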